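# How Much Memory Tells Friend from Foe? Exact Community Detection with O(log log n) Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a population protocol that recovers the two communities of a clustered regular graph exactly, with $O(\log\log n)$ bits of memory per node. The only spectral assumption is a constant gap between the second and third eigenvalues. The cut may be sparse or dense, and its size need not be known.

More precisely, with probability at least $1-2^{-k}-1/n$, every node holds a correct one-bit label from round $O(kn\log n)$ onward. The protocol of Becchetti, Clementi, Natale, Pasquale, Raghavendra and Trevisan uses $\Theta(\log^2 n)$ memory and $\Theta(n\log^2 n)$ rounds, requires a sparse cut, and allows outliers.

We also show that exact recovery in $O(n\log n)$ rounds requires $(1-o(1))\log_2\log n$ bits in the worst case. So, for constant success probability, both the time and the memory of our protocol are optimal up to constant factors.

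**Keywords:** Community Detection, Population Protocols, Space Complexity, Stochastic Rounding.

## 1 Introduction

### 1.1 The model and the problem

A *population protocol* [3] is run by $n$ anonymous agents placed on the nodes of a graph $G=(V,E)$. All agents start in the same state. In each round one edge is activated uniformly at random, and its endpoints change state according to a common randomized rule. There is no global clock and no numbering of ports. The *label* of a node is a function of its state. A protocol with $s$ states uses $\log_2 s$ bits of *memory*.

Becchetti et al. [4] showed that such agents can detect communities in the following graphs.

**Definition 1 (Clustered regular graphs).** Let $1\le b<d<n$. A $d$-regular graph on $V=V_1\cup V_2$, with $|V_1|=|V_2|=n/2$, is *$(n,d,b)$-clustered regular* if each node has exactly $b$ neighbors in the other community. Put $\beta=b/d$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the random walk matrix $P$. The graph *has gap $\gamma>0$* if
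$$\lambda_3\le 1-2\beta-\gamma .$$

The vector $\chi=\mathbf 1_{V_1}-\mathbf 1_{V_2}$ satisfies $P\chi=(1-2\beta)\chi$. The gap condition thus says that $\chi$ is the second eigenvector and that $\lambda_2-\lambda_3\ge\gamma$.

**Definition 2 (Labelings).** Labels $h_u\in\{\pm1\}$ form an *exact reconstruction* if $h=\chi$ or $h=-\chi$. Following [4], binary words form a *$\delta$-community sensitive labeling* if, for some constants $0\le c_1<c_2\le 1$ and after discarding at most $\delta n$ nodes, relative Hamming distances are at most $c_1$ inside each community and at least $c_2$ across the cut.

An exact reconstruction is a $0$-community sensitive labeling with words of length one.

The main theorem of [4] assumes that $\lambda_3\le1/2$ and that $b/d$ is at most inverse polylogarithmic in $n$. It gives, with high probability (w.h.p.), a $\sqrt\varepsilon$-community sensitive labeling. This takes $\Theta(\varepsilon^{-1}n\log^2n)$ rounds and $\Theta(\varepsilon^{-1}\log^2n)$ memory. That much memory could hold a unique identifier, whereas leader election and majority on the clique need only polylogarithmically many *states* [1]. We ask whether community detection can be as economical.

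### 1.2 Our contribution

Our main result (Theorem 3) implies the following.

> For every constant $\gamma>0$ there is a protocol with $O(\log\log n)$ bits of memory such that, on every clustered regular graph with gap $\gamma$ and for every $k\ge1$, with probability at least $1-2^{-k}-1/n$ the labels form an exact reconstruction after $O(kn\log n)$ rounds and never change again.

For large $n$, the graphs treated in [4] have gap $1/4$. Compared with that paper:

- The memory falls from $\Theta(\log^2n)$ to $O(\log\log n)$ bits.
- There are no outliers, and each label is a single bit.
- The cut need not be sparse, and one protocol covers all values of $b$ and $d$.
- Any constant success probability is reached in $O(n\log n)$ rounds. For failure probability $O(1/n)$ our bound is $O(n\log^2n)$, as in [4].

The memory bound still holds for gap $1/\mathrm{polylog}(n)$. Theorem 13 shows that $\Omega(\log\log n)$ bits are necessary for exact reconstruction in $O(n\log n)$ rounds, even on the class of graphs of [4].

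There are three obstacles to a protocol this small.

First, the values held by the nodes must be rounded very coarsely. Plain averaging damps the component along $\chi$, so rounding noise can bury it. We use a linear rule with two values per node that preserves or amplifies this component, however small $b/d$ is, and damps everything orthogonal to $\mathbf 1$ and $\chi$.

Second, at any given moment a constant fraction of the nodes may hold misleading values. We build a separate Lyapunov function for each node and show that no node is misled for much of the time. A majority over time is then correct at every node.

Third, there is no room for the $\Theta(\log n)$ parallel copies that give high probability in [4]. We make attempts one after another, and we show that a single broadcast number identifies the correct outcome.

## 2 Related work

**Averaging protocols.** Synchronous averaging recovers clustered regular graphs exactly [6]. The closest work to ours is [4] and its expanded version [5]. For sparse cuts, [5] obtains a community sensitive labeling with $o(n)$ outliers in $O(n\log^2n)$ rounds. For denser cuts it labels all but $\varepsilon n$ nodes in $O(n\log n(\log^2n+d/b))$ rounds. Both protocols run logarithmically many copies of a real-valued process. We take from these papers the plan of reading communities off a linear process at locally counted times. The use of a small step size appears in [5, 14].

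**Eigenvector computation.** Mallmann-Trenn, Musco and Musco [14] combine Oja's algorithm with a clean-up phase. They obtain exact recovery in the stochastic block model and in a weighted complete graph. Their nodes store real numbers and change phase simultaneously. Their bound is of order at least $n\log^3n$ rounds and deteriorates as the cut becomes sparse. We know of no earlier protocol with polylogarithmically many states for the graphs of Definition 1.

**Low precision.** Unbiased rounding on a logarithmic scale goes back to Morris [15]. It was used for distributed sketches in [12] and analyzed for Oja's algorithm in [9].

**Pattern formation.** Our linear rule is a linearized Keller–Segel system [13], an instance of Turing's instability [18]. For such instabilities on networks see [16], and for their relation to modular structure see [17]. A nonlinear continuous-time dynamics for community detection is studied in [7].

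**Small-memory computation.** Selecting a leader by geometric ranks [1] and synchronizing by local counters and broadcasts [2] are standard tools. Our lower bound follows the tradition of finite-memory hypothesis testing [8, 10], where bounded likelihood ratios limit what a small automaton can learn.

## 3 The seeded population protocol

The protocol $\mathrm{SEED}(\gamma,H)$ has two parameters. The gap bound $\gamma\le1/2$ is a power of $1/2$, which loses at most a factor of two. The integer $H$ sets the time scale. Put
$$\alpha=\gamma^2/10,\qquad \eta=c_0\gamma^4,$$
where the absolute constant $c_0$ is a sufficiently small power of $1/2$. We set $\operatorname{sgn}(0)=1$.

**Rounding.** Values lie in the floating-point grid
$$\mathbb F=\{i\eta2^e:\ i,e\in\mathbb Z,\ |i|\le2/\eta,\ e\ge0\}.$$
For $r\in\mathbb F$ let $\mathrm{rnd}(r)=r$. Otherwise let $\mathrm{rnd}(r)$ be one of the two grid points enclosing $r$, chosen at random so that its mean is $r$. Then $|\mathrm{rnd}(r)-r|\le\eta\max(1,|r|)$.

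**The linear rule.** When $u$ meets $v$, it applies the following update, with old values on the right-hand sides:
$$
\begin{aligned}
x_u&:=\mathrm{rnd}\big(x_u+\eta[(x_v-x_u)-(1+\theta)(y_v-y_u)]\big),\\
y_u&:=\mathrm{rnd}\big(y_u+\eta[(y_v-y_u)+(x_u-y_u)]\big).
\end{aligned}\tag{1}
$$
The protocol then truncates both values to $[-2^{3H},2^{3H}]$.

**Epochs.** There are $H$ working epochs. Epoch $j$ uses
$$\theta=\tfrac\gamma2\big(1+(j\bmod 2/\gamma)\big),$$
so $\theta$ cycles through the multiples of $\gamma/2$ in $(0,1]$.

Initially a node has epoch number $j_u=0$, label $h_u=1$ and $\mathrm{best}_u=-2$. On *entering* an epoch it keeps $h_u$ and $\mathrm{best}_u$ and resets its other registers:

- $t_u=x_u=y_u=\mathrm{vote}_u=\mathrm{agree}_u=0$;
- $\sigma_u=\mathrm{score}_u=1$ and $\mathrm{seen}_u=\emptyset$;
- $\mathrm{rank}_u=\mathrm{top}_u=\min(g,H)$, where $g$ is freshly drawn with $\mathbf P(g=i)=2^{-i}$ for $i\ge1$.

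The two endpoints of the active edge execute each of the following steps simultaneously.

```
Algorithm 1: SEED(γ,H) at node u, when edge {u,v} is active

1. if j_u < max(j_v,1): enter epoch max(j_v,1)
   if j_u = H+1: skip steps 2-4

2. t_u := t_u + 1
   if 2H < t_u ≤ 3H: vote_u  := vote_u + sgn(x_u − 1)
   if 4H < t_u ≤ 5H: agree_u := agree_u + σ_u σ_v

3. top_u   := max(top_u, top_v)
   score_u := min(score_u, score_v)
   seen_u  := seen_u ∪ seen_v
   update (x_u, y_u) by rule (1) and truncate

4. if t_u = H and rank_u = top_u: x_u := 2^(rank_u)
   if t_u = 3H: σ_u := sgn(vote_u)
   if t_u = 5H: score_u := min(score_u, agree_u/H); add σ_u to seen_u
   if t_u = 7H and seen_u = {−1,+1} and score_u > best_u + 2α:
        h_u := σ_u; best_u := score_u
   if t_u = 8H: enter epoch j_u + 1
```

In words, the node of highest rank, called the *seed*, injects a mass of about $n$. Each node chooses a sign according to whether its value is usually above or below $1$. The network then scores this candidate partition and adopts it if it is clearly better than the current one.

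## 4 Protocol analysis and the main result

### 4.1 The main theorem and an overview of the analysis

**Theorem 3.** There are absolute constants $c_0,C_0>0$ such that the following holds for all sufficiently large $n$. Let $G$ be an $(n,d,b)$-clustered regular graph with gap $\gamma$, and let
$$C_0\gamma^{-6}\ln n\le H\le n.$$
Then $\mathrm{SEED}(\gamma,H)$ uses $O(\log H)$ bits of memory. For every integer $k\ge1$, with probability at least $1-2^{-k}-1/n$, the labels form an exact reconstruction at round $252\,knH/\gamma$ and never change afterwards.

Taking $H=\Theta(\gamma^{-6}\log n)$ gives $O(\log\log n+\log(1/\gamma))$ bits and $O(k\gamma^{-7}n\log n)$ rounds. The nodes need to know $\log n$ only up to a constant factor.

Section 4.2 shows that the score singles out $\pm\chi$. Section 4.3 computes the mean behavior of rule (1). Section 4.4 controls the fluctuations at every node and then the local clocks. Section 4.5 combines these facts.

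**Conventions.** We work in continuous time, activating each edge by an independent Poisson clock of rate $1/d$. Node $u$ then meets $v$ at rate $P_{uv}$, and rounds occur at rate $n/2$. The sequence of active edges has the same law as before.

Put $m=n/2$ and $L=I-P$, and let $\Pi$ be the orthogonal projection onto $\{\mathbf 1,\chi\}^\perp$. On the range of $\Pi$, the eigenvalues of $L$ lie in $[2\beta+\gamma,2]$. Since $P$ has trace zero, $\lambda_3\ge-2/(n-2)$. The hypothesis on $H$ gives $\gamma\ge n^{-1/6}$, and therefore $\beta\le1/2$.

The letter $C$ denotes absolute constants that do not depend on $c_0$ or $C_0$. We choose $c_0$ small first, and then $C_0$ large.

### 4.2 A sufficient condition for exact reconstruction

Write $e(S,S')=\sum_{u\in S,v\in S'}P_{uv}$.

**Lemma 4.** Let $S\subseteq V$ and $s_i=|S\cap V_i|/m$. Then
$$e(S,V\setminus S)\ge2\beta|S|\Big(1-\frac{|S|}n\Big)+\gamma m\sum_{i=1}^2s_i(1-s_i).\tag2$$
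If $S\subseteq V_i$, then
$$e(S,V_i\setminus S)\ge(\beta+\gamma)|S|(1-s_i).\tag3$$

*Proof.* We have $e(S,V\setminus S)=\mathbf 1_S^\top L\mathbf 1_S$. The component of $\mathbf 1_S$ orthogonal to $\mathbf 1$ has squared norm $|S|(1-|S|/n)$, and $\|\Pi\mathbf 1_S\|^2=m\sum_is_i(1-s_i)$. This gives (2). For (3), subtract the contribution $\beta|S|$ of the cross edges. ∎

For $\sigma\in\{\pm1\}^V$ define
$$\mathrm{val}(\sigma)=\min_u\sigma_u(P\sigma)_u .$$
Thus $\mathrm{val}(\pm\chi)=1-2\beta$. The next lemma shows that even one misplaced node lowers this value by an amount that depends only on $\gamma$.

**Lemma 5.** If $\sigma$ is not constant and $\mathrm{val}(\sigma)\ge1-2\beta-5\alpha$, then $\sigma=\pm\chi$.

*Proof.* By hypothesis, every node disagrees with at most a fraction $\beta+\gamma^2/4$ of its neighbors. Let $S$ be a sign class with $|S|\le m$. By (2),
$$\beta|S|+\gamma m\sum_is_i(1-s_i)\le(\beta+\gamma^2/4)|S|.$$
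Hence $s_i(1-s_i)\le\gamma/4$, and so $\min(s_i,1-s_i)\le\gamma/2$ for $i=1,2$.

Let $S'$ be the set of nodes of $V_i$ that carry the minority sign of $V_i$. By (3) and $\beta+\gamma\le1$,
$$e(S',V_i\setminus S')\ge(\beta+\gamma)(1-\gamma/2)|S'|\ge(\beta+\gamma/2)|S'|.$$
The left-hand side is at most $(\beta+\gamma^2/4)|S'|$, so $S'$ is empty. Thus $\sigma$ is constant on each community but not on $V$. ∎

### 4.3 The evolution of the state: Expected behavior

Call an epoch *tuned* if $2\beta\le\theta<2\beta+\gamma/2$. Every $2/\gamma$ consecutive epochs include a tuned one. We fix such a $\theta$.

The *free process* $Z(t)$, with $Z_u=(x_u,y_u)\in\mathbb R^2$, applies rule (1) at every activation, without truncation. Initially one seed has $x=2^{\lceil\log_2n\rceil}$ and all other values are zero. By symmetry we assume that the seed lies in $V_1$. Put $a=2^{\lceil\log_2n\rceil}/n\in[1,2)$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^2$.

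Since rounding is unbiased, the drift of $Z$ is exactly $\eta\mathbf MZ$, where
$$\mathbf M(x,y)=\big(-Lx+(1+\theta)Ly,\ \ x-y-Ly\big).$$
On the $\mu$-eigenspace of $L$, this operator acts as the matrix
$$M(\mu)=\begin{pmatrix}-\mu&(1+\theta)\mu\\1&-1-\mu\end{pmatrix}.$$
Its eigenvalues are
$$f_\pm(\mu)=-\mu-\tfrac12\pm R(\mu),\qquad R(\mu)=\sqrt{\tfrac14+(1+\theta)\mu}.$$
Let $E_\pm(\mu)$ be the corresponding spectral projections.

**Lemma 6.** For $\mu\in[0,2]$ we have $f_-(\mu)\le-1$ and $\|E_\pm(\mu)\|\le11$. Moreover $f_+(0)=0$, $f_+(2\beta)\ge0$, and $f_+(\mu)\le-\alpha$ for $\mu\in[2\beta+\gamma,2]$.

*Proof.* Directly, $R\ge1/2$, $f_-\le-1$, $|f_\pm|<5$ and $\|M(\mu)\|<6$. The norm bound follows from $E_\pm=\pm(M-f_\mp I)/(2R)$. The determinant gives
$$f_+(\mu)=\mu(\mu-\theta)/f_-(\mu),$$
which is nonnegative on $[0,\theta]$. For $\mu\ge2\beta+\gamma$ we have $\mu(\mu-\theta)\ge\gamma^2/2$, so $f_+(\mu)\le-\gamma^2/10$. ∎

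Put $f=f_+(2\beta)$ and $Y(t)=e^{-\eta ft}Z(t)$. Applying $\Pi$ to each of the two coordinates, decompose
$$Y_u=A+\chi_uB+D_u,\qquad A=\frac1n\sum_uY_u,\quad B=\frac1n\sum_u\chi_uY_u,\quad D=\Pi Y.$$
The expectations of $A$ and $B$ are
$$\bar A(t)=e^{\eta t(M(0)-f)}\binom a0,\qquad\bar B(t)=e^{\eta t(M(2\beta)-f)}\binom a0 .$$
By Lemma 6, both have norm at most $44$. The same lemma shows that the operators $S_r=e^{r(\mathbf M-f)}\Pi$ satisfy
$$\|S_r\|\le22e^{-\alpha r}\qquad(r\ge0).\tag4$$

**Lemma 7.** For every node $u$ and time $t$,
$$\chi_ue^{-\eta ft}(x_u(t)-1)\ge\tfrac13-|A-\bar A|-|B-\bar B|-|D_u|.$$

*Proof.* The first row of $M(0)$ vanishes, so $\bar A_1=ae^{-\eta ft}$. Next, $(E_\pm)_{11}=\frac12\pm\frac1{4R}\ge0$ and $R(2\beta)\le3/2$, so $\bar B_1\ge2a/3$. Therefore
$$\chi_u\big(\bar A_1+\chi_u\bar B_1-e^{-\eta ft}\big)\ge\tfrac{2a}3-(a-1)\ge\tfrac13 .$$
The claim follows from the decomposition of $Y_u$. ∎

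### 4.4 The evolution of the state: Analysis in probability

Call an activation of $u$ *misleading* if $\operatorname{sgn}(x_u-1)\ne\chi_u$ just before it. Put $T=3H$.

**Lemma 8 (Main).** With probability at least $9/10$, the free process has both of the following properties on $[0,T]$. Every node has fewer than $H/2$ misleading activations, and all values stay in $[-2^{3H},2^{3H}]$.

#### 4.4.1 A second moment bound at each node

Let $\tau$ be the first time at which $|A-\bar A|+|B-\bar B|\ge1/7$. An activation of $\{u,v\}$ changes $Y$ by a vector $\Delta$ supported on $u$ and $v$. Rule (1), the bound on the rounding error and $f\ge0$ give
$$|\Delta_u|\le C\eta(1+|Y_u|+|Y_v|),$$
with values taken just before the jump. Since $A$ and $B$ are bounded before $\tau$, every jump up to and including time $\tau$ satisfies
$$|\Delta_u|^2\le C\eta^2(1+|D_u|^2+|D_v|^2).\tag5$$

We write $\mathcal L$ for the generator of the Markov process $(t,Z(t))$. Each jump multiplies $1+\|Z\|$ by at most a constant, and the number of jumps is Poisson. So all moments are finite on bounded time intervals, and Dynkin's formula applies to the functions below.

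**Claim 9.** There are nonnegative quadratic forms $\Phi_u=\Phi_u(Y)$, $u\in V$, with $\sum_u\Phi_u(Y(0))\le Cn^2/\alpha$ and such that, before time $\tau$,
$$\mathcal L\Phi_u\le\eta\Big(-\alpha\Phi_u-|D_u|^2+\frac\alpha{48}\Big).\tag6$$

*Proof.* For $w,v\in V$, let $S_r[w,v]$ be the corresponding $2\times2$ block of $S_r$. Define
$$q_w(Y)=\int_0^\infty e^{\alpha r}|(S_rY)_w|^2\,dr,\qquad K_0(w,v)=\int_0^\infty e^{\alpha r}\|S_r[w,v]\|_F^2\,dr.$$
Every row and column of $S_r$ has Euclidean norm at most $\|S_r\|$. By (4), all row and column sums of $K_0$ are therefore at most $C/\alpha$. Also $\sum_wq_w(Y)\le C\|Y\|^2/\alpha$.

Since $q_w$ is quadratic,
$$\mathcal Lq_w=\eta\langle\nabla q_w(Y),(\mathbf M-f)Y\rangle+\frac1d\sum_{\{u,v\}\in E}\mathbf E\,q_w(\Delta),$$
where the expectation is over the rounding at the edge $\{u,v\}$. Integrating by parts, the first term equals
$$\eta\int_0^\infty e^{\alpha r}\frac{d}{dr}|(S_rY)_w|^2\,dr=-\eta\big(|D_w|^2+\alpha q_w\big).$$
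For the second term we use
$$q_w(\Delta)\le2K_0(w,u)|\Delta_u|^2+2K_0(w,v)|\Delta_v|^2$$
together with (5). This yields
$$\mathcal Lq_w\le\eta\Big(-\alpha q_w-|D_w|^2+\sum_vK(w,v)(1+|D_v|^2)\Big),\tag7$$
where $K=C\eta K_0(I+P)$. The row and column sums of $K$ are at most $C\eta/\alpha$. Since $\eta=100c_0\alpha^2$, they are at most $\alpha/96$ when $c_0$ is small.

It remains to cancel the noise that comes from other nodes. Let $\Gamma=\sum_{i\ge0}K^i$. This matrix is nonnegative, its row and column sums are at most $2$, and $\Gamma(I-K)=I$. Define
$$\Phi_u=\sum_w\Gamma(u,w)\,q_w .$$
Sum (7) with weights $\Gamma(u,w)$. The terms involving $D$ add up to exactly $-|D_u|^2$, and the constant terms add up to at most $\alpha/48$. This is (6). Finally, $\sum_u\Phi_u\le2\sum_wq_w$ and $\|Y(0)\|\le2n$. ∎

Summed over $u$, inequality (6) controls the two community averages.

**Claim 10.** $\mathbf P(\tau\le T)\le1/20$.

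*Proof.* Dynkin's formula for $\sum_u\Phi_u$ and the bound $T\le3n$ give
$$\mathbf E\int_0^{T\wedge\tau}\|D\|^2dt\le\frac{Cn^2}{\alpha\eta}.$$
The process
$$N(t)=A(t)-A(0)-\eta\int_0^t(M(0)-f)A(r)\,dr$$
is a martingale with jumps $(\Delta_u+\Delta_v)/n$. By (5),
$$\mathbf E|N(T\wedge\tau)|^2\le\frac{C\eta^2}{n^2}\,\mathbf E\int_0^{T\wedge\tau}(n+\|D\|^2)\,dt\le\frac{C\eta}\alpha .$$
Variation of constants gives
$$A(t)-\bar A(t)=\sum_\pm E_\pm(0)\int_0^te^{-c_\pm(t-r)}dN(r),\qquad c_\pm=\eta(f-f_\pm(0))\ge0.$$
For $c\ge0$, such an integral equals $N(t)-c\int_0^te^{-c(t-r)}N(r)\,dr$, so its norm is at most $2\sup_{r\le t}|N(r)|$. Hence
$$|A(t)-\bar A(t)|\le44\sup_{r\le t}|N(r)|.$$

The same argument applies to $B$, with $M(2\beta)$ in place of $M(0)$. Doob's inequality now gives $\mathbf P(\tau\le T)\le C\eta/\alpha$, which is at most $1/20$ when $c_0$ is small. ∎

For a single $u$, inequality (6) gives an exponential tail for the time during which $D_u$ is large. Let $I_u(t)$ be the indicator of the event $|D_u(t)|>1/6$.

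**Claim 11.** For every node $u$,
$$\mathbf P\Big(\tau>T\ \text{ and }\int_0^TI_u\,dt\ge H/8\Big)\le n^{-3}.$$

*Proof.* Since $\alpha\le1/40$, we have $|D_u|^2\ge\alpha I_u$. So (6) implies that, before $\tau$,
$$\mathcal L(1+\Phi_u)\le\eta\alpha\big(\tfrac1{48}-I_u\big)(1+\Phi_u).$$
Consequently the process
$$\big(1+\Phi_u(Y(t))\big)\exp\Big(\eta\alpha\int_0^t\big(I_u-\tfrac1{48}\big)dr\Big),$$
stopped at $\tau$, is a nonnegative supermartingale. Its initial value is at most $Cn^2/\alpha\le Cn^3$. On the event in the claim, its value at time $T$ is at least
$$e^{\eta\alpha H/16}\ge n^{c_0C_0/160}.$$
For large $C_0$ the claim follows from Markov's inequality. ∎

*Proof of Lemma 8.* Let $X_u(t)$ count the activations of $u$ at times $r\le t$ with $I_u(r-)=1$. If $\tau>T$, then by Lemma 7 every misleading activation of $u$ in $[0,T]$ is counted.

Node $u$ is activated at rate one, so $\exp\big(X_u(t)-(e-1)\int_0^tI_u\,dr\big)$ is a supermartingale. Hence
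$$\mathbf P\Big(X_u(T)\ge H/2\ \text{ and }\int_0^TI_u\,dt<H/8\Big)\le e^{-H/4}.$$
By Claims 10 and 11 and a union bound over $u$, the first property fails with probability at most $1/20+o(1)$.

For the second property, an activation of $\{u,v\}$ changes $\|Z\|^2$ by at most $C\eta(1+|Z_u|^2+|Z_v|^2)$. For small $c_0$ it follows that $e^{-t}(n+\|Z(t)\|^2)$ is a supermartingale. Its initial value is at most $5n^2$. So with probability at least $99/100$,
$$\sup_{t\le T}\|Z(t)\|^2\le500n^2e^{3H}\le2^{6H}.$$
The two failure probabilities add up to less than $1/10$. ∎

#### 4.4.2 Dealing with local clocks

We return to the actual protocol. Epoch 1 starts at time zero. Each later epoch starts, and its predecessor ends, when the first node enters it. Measuring time from its start, call an epoch *orderly* if the following hold.

1. Every node enters it by time $H/20$, and it ends between times $7.8H$ and $8.2H$. For every $u$ and $i\le7H$, the counter $t_u$ reaches $i$ at a time within $H/5$ of $i$.
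2. A message held by any node at time $H/2$ or $6H$, and forwarded at every activation, reaches all nodes within a further time $H/20$.
3. For every $u$, the final value of $\mathrm{agree}_u/H$ is within $\alpha$ of $\sigma_u(P\sigma)_u$. Here $\sigma$ is the *candidate* of the epoch, formed by the signs chosen at $t_u=3H$.

**Lemma 12.** Conditionally on any history up to its start, a working epoch is orderly with probability at least $1-n^{-3}$.

*Proof.* Let $N_u(t)$ count the activations of $u$ in $(0,t]$. The exponential maximal inequality for a Poisson process shows that
$$|N_u(t)-t|\le H/20\qquad\text{for all }u\text{ and all }t\le9H,$$
except with probability $2ne^{-\Omega(H)}$. By Lemma 14 in the Appendix, all broadcasts from single nodes at times $0$, $H/2$ and $6H$ finish within time $H/20$, except with probability $3n^{-5}$. Assume these events. They include property 2.

Since $t_u\le N_u(t)$, no node leaves the epoch before time $7.95H$. Epoch numbers spread as a broadcast, so all nodes enter by time $H/20$. (In epoch 1 a node enters at its first activation, which also occurs by then.) Each node misses at most $H/10$ activations before entering. Thus, while $u$ is in the epoch,
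$$t-3H/20\le t_u\le t+H/20 .$$
This gives property 1.

For property 3, condition on the history at the stopping time when $t_u$ reaches $4H$. Let $\sigma^*$ be the vector of sign registers at that time. The next $H$ partners of $u$ are independent uniform neighbors. By Hoeffding's inequality, the average of $\sigma^*_u\sigma^*_v$ over these partners $v$ is within $\alpha$ of $\sigma^*_u(P\sigma^*)_u$, except with probability $2e^{-\alpha^2H/2}$.

Under property 1, all signs are fixed by time $3.2H$, while the sampling takes place within $[3.8H,5.2H]$. So $\sigma^*=\sigma$, and the average equals $\mathrm{agree}_u/H$. A union bound completes the proof. ∎

### 4.5 Wrapping up: Proof of Theorem 3

**Memory.** There is a constant number of registers. Each of $x_u$ and $y_u$ takes $O(H/\eta)=O(H^2)$ values, and every other register takes $O(H)$ values. The total is $O(\log H)$ bits.

**A tuned epoch succeeds with constant probability.** Call an epoch *successful* if it is orderly and its candidate is $\pm\chi$. Fix a tuned epoch and the history up to its start. We may draw all ranks for this epoch in advance.

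Let $\ell=\lceil\log_2n\rceil$. Let $\mathcal S$ be the event that one node, the seed, has rank $\ell$ and all others have smaller rank. For large $n$,
$$\mathbf P(\mathcal S)=n2^{-\ell}(1-2^{1-\ell})^{n-1}\ge\tfrac12(1-2/n)^{n-1}\ge\tfrac1{16}.$$

On $\mathcal S$, start a free process at the stopping time when the seed's counter reaches $H$. Drive it with the same activations and rounding randomness as the protocol. By the strong Markov property, it violates the conclusion of Lemma 8 with conditional probability at most $1/10$.

Suppose that it satisfies this conclusion and that the epoch is orderly. All nodes learn the top rank by time $0.55H$, before any counter reaches $H$. So only the seed injects mass, at a time in $[0.8H,1.2H]$, and all values in this epoch are zero until then. During the next $3H$ time units no truncation occurs, and the registers coincide with the free process.

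All votes are cast in $[1.8H,3.2H]$, which lies inside this period. Each node casts $H$ votes, and fewer than $H/2$ of them are misleading. The candidate is therefore $\pm\chi$. Hence the epoch is successful with conditional probability at least
$$\tfrac1{16}\cdot\tfrac9{10}-n^{-3}\ge\tfrac1{20}.$$

**A success is adopted and kept.** By Lemma 12, all $H$ working epochs are orderly, except with probability $n^{-2}$. Assume that they are.

In each epoch, all contributions to $\mathrm{score}$ and $\mathrm{seen}$ are made by time $5.2H$ and reach every node by time $6.05H$. So when its counter reaches $7H$, each node knows whether $\sigma$ is constant. All nodes also hold the same score, which is within $\alpha$ of $\mathrm{val}(\sigma)$. By induction on the epoch, they hold the same value of $\mathrm{best}$ and take the same decision.

Constant candidates are never adopted. By Lemma 5, a nonconstant candidate other than $\pm\chi$ scores at most $1-2\beta-4\alpha$. A candidate $\pm\chi$ scores within $\alpha$ of $1-2\beta$. Adoption requires an improvement of more than $2\alpha$. So the first candidate equal to $\pm\chi$ is adopted, and no later candidate replaces it.

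**Time.** Let $J=\min(H,28k/\gamma)$. If $J=28k/\gamma$, the first $J$ epochs include $14k$ tuned ones. They all fail with probability at most $(19/20)^{14k}\le2^{-k}$. If $J=H$, they include at least $\lfloor\gamma H/2\rfloor$ tuned ones, which all fail with probability at most $n^{-3}$.

The first $J$ epochs, being orderly, end by time $9HJ$. The number of rounds up to that time is Poisson with mean $9HJn/2$. It exceeds $9HJn\le252\,knH/\gamma$ with probability at most $e^{-n}$. The total failure probability is at most
$$2^{-k}+n^{-2}+n^{-3}+e^{-n}\le2^{-k}+1/n.\qquad∎$$

## 5 A matching lower bound

In this section the protocol may depend arbitrarily on the graph.

**Theorem 13.** For every sufficiently large even $n$ and every $1\le b\le n/4$, there is an $(n,d,b)$-clustered regular graph with $d=n/2-1+b$ and $\lambda_3\le n^{-1/3}$ that has the following property. Let $n^{-1/20}\le\delta\le1/256$. For any protocol with $s$ states, with probability at least $1-1/n$, the labels do not form a $\delta$-community sensitive labeling in any round up to
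$$N=\frac{n\ln^2(1/\delta)}{64\,s\ln(d/b)}.$$

These graphs have gap $1/4$. Taking $\delta=n^{-1/20}$ shows that exact reconstruction in $O(n\log n)$ rounds, with constant probability, requires
$$s=\Omega\big(\log n/\log(d/b)\big).$$
When $d/b\le\mathrm{polylog}(n)$, this means at least $(1-o(1))\log_2\log n$ bits.

On the same graphs, $\Omega(n\log n)$ rounds are needed with any amount of memory. After $\lfloor\frac14n\ln n\rfloor$ rounds, a given node has never been activated with probability $(1+o(1))n^{-1/2}$. For a given pair of nodes the probability is $(1+o(1))n^{-1}$. By Chebyshev's inequality, with probability $1-o(1)$ both communities still contain a node in the initial state.

*Proof of Theorem 13.* **The graph.** Take two cliques, each indexed by $\mathbb Z_m$. Join $i\in V_1$ to $i+w\in V_2$ for every $w$ in a set $W\subseteq\mathbb Z_m$ of size $b$. The nontrivial singular values of the bipartite adjacency matrix are
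$$\Big|\sum_{w\in W}e^{2\pi\mathrm ijw/m}\Big|,\qquad j\ne0 .$$
Hoeffding's inequality also holds for sampling without replacement [11]. Applied to a random $W$, it shows that some choice makes all these values $O(\sqrt{m\ln m})$. For this choice $\|P-\bar P\|\le n^{-1/3}$, where $\bar P$ has entries $(1-\beta)/m$ inside the communities and $\beta/m$ across them. In particular $\lambda_3\le n^{-1/3}$.

**Overlap.** Let $p_i(q)$ be the fraction of $V_i$ in state $q$. For $z\ge0$ put
$$F_z(p_1,p_2)=\sum_q\min\big(p_1(q),e^zp_2(q)\big).$$
Nodes in the same state have the same label. In a $\delta$-community sensitive labeling, each state must therefore have all its nodes on at least one side of the cut discarded. This forces $F_0\le2\delta$.

If $s>\ln^2n$, then $N\le n/100$. Half of each community then remains in the initial state, and the theorem is immediate. So assume $s\le\ln^2n$.

**Evolution over a block.** Let $\pi(q,r;q')$ be the probability that a node in state $q$ moves to $q'$ on meeting a node in state $r$. Define the stochastic matrices
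$$
\begin{aligned}
Q_1(q,q')&=\sum_r\big((1-\beta)p_1(r)+\beta p_2(r)\big)\,\pi(q,r;q'),\\
Q_2(q,q')&=\sum_r\big(\beta p_1(r)+(1-\beta)p_2(r)\big)\,\pi(q,r;q').
\end{aligned}
$$
Entrywise,
$$\beta Q_1\le Q_2\quad\text{and}\quad\beta Q_2\le Q_1.\tag8$$
For all $S,S'\subseteq V$ we have $|e(S,S')-\mathbf 1_S^\top\bar P\mathbf 1_{S'}|\le n^{2/3}$. So the expected change of $p_i$ in one round is $p_i(Q_i-I)/m$, up to an $\ell_1$ error of $O(s^2n^{-1/3}/m)$.

Divide the rounds into blocks of length $\lceil n^{5/6}\rceil=\varepsilon m$, so that $\varepsilon=\Theta(n^{-1/6})$. Within a block, $p_i$ and $p_i(Q_i-I)$ change by $O(\varepsilon)$ in $\ell_1$. By Azuma's inequality, with probability at least $1-1/n$, the martingale part of the change of $p_i(q)$ over a block is $O(n^{-7/12}\ln n)$ for all $i$, all $q$ and all blocks up to round $N$. On this event, each block maps $p_i$ to
$$p_i'=(1-\varepsilon)p_i+\varepsilon p_iQ_i+\xi_i,\qquad\|\xi_i\|_1=O(\varepsilon^2),\tag9$$
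where $Q_i$ is evaluated at the start of the block.

**Few values of $z$ can lose overlap.** Call $z$ *critical* for a block if some state $q$ with $p_1(q)p_2(q)>0$ satisfies
$$\big|z-\ln(p_1(q)/p_2(q))\big|<\ln(1/\beta).$$
The critical values form a set of measure at most $2s\ln(1/\beta)$.

Suppose that $z$ is not critical. For each $q$, one of the numbers $p_1(q)$ and $e^zp_2(q)$ is then at most $\beta$ times the other. By (8), the same side attains the minimum in every term of the following sum, so
$$\sum_{q'}\min\big(p_1(q)Q_1(q,q'),\,e^zp_2(q)Q_2(q,q')\big)=\min\big(p_1(q),e^zp_2(q)\big).$$
A minimum of sums is at least the sum of the minima. Hence $F_z(p_1Q_1,p_2Q_2)\ge F_z(p_1,p_2)$ for every noncritical $z$.

Put $\Lambda=\ln(1/\delta)$. For $0\le z\le\Lambda$, the function $F_z$ is nonnegative, concave and $(1/\delta)$-Lipschitz in $\ell_1$. So (9) gives
$$F_z(p_1',p_2')+\delta\ge\big(F_z(p_1,p_2)+\delta\big)\Big(1-\varepsilon\mathbf 1_{\{z\text{ critical}\}}-O(\varepsilon^2/\delta^2)\Big).\tag{10}$$

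**The potential.** Define
$$\mathcal A=-\int_0^\Lambda\ln(F_z+\delta)\,dz .$$
Initially $p_1=p_2$, so $\mathcal A\le0$. By (10), one block increases $\mathcal A$ by at most
$$4\varepsilon s\ln(1/\beta)+O(\Lambda\varepsilon^2/\delta^2).$$
At most $N/(\varepsilon m)$ blocks are completed by round $N$. So at the start of every block up to that round,
$$\mathcal A\le\Lambda^2/8+O(\Lambda^3n^{-1/15})=\Lambda^2/8+o(1).$$

Now suppose that the labels form a $\delta$-community sensitive labeling in some round up to $N$. At the start of its block we have $F_0\le2\delta+O(\varepsilon)\le3\delta$. Since $F_z\le e^zF_0$, this gives $F_z+\delta\le4\delta e^z$. Using $\Lambda\ge4\ln4$, we obtain
$$\mathcal A\ge\Lambda^2/2-\Lambda\ln4\ge\Lambda^2/4,$$
a contradiction. ∎

## 6 Future works

For constant gap and constant success probability, exact reconstruction in $O(n\log n)$ rounds needs $\Theta(\log\log n)$ bits of memory. Two finer questions remain. Our protocol has $\log^{O(1)}n$ states, while the lower bound is $\Omega(\log n)$ states. We also do not prove that $O(\log\log n)$ bits allow failure probability $1/n$ within $O(n\log n)$ rounds. Extending the protocol to irregular graphs or to more communities would require, among other things, a replacement for Lemma 5.

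## References

[1] D. Alistarh, J. Aspnes, D. Eisenstat, R. Gelashvili, and R. L. Rivest. Time-space trade-offs in population protocols. In *Proc. SODA*, 2017.

[2] D. Alistarh, J. Rybicki, and S. Voitovych. Near-optimal leader election in population protocols on graphs. In *Proc. PODC*, 2022.

[3] D. Angluin, J. Aspnes, Z. Diamadi, M. J. Fischer, and R. Peralta. Computation in networks of passively mobile finite-state sensors. *Distributed Computing*, 18(4), 2006.

[4] L. Becchetti, A. Clementi, E. Natale, F. Pasquale, P. Raghavendra, and L. Trevisan. Friend or foe? Population protocols can perform community detection. Early version of arXiv:1703.05045, 2017.

[5] L. Becchetti, A. Clementi, P. Manurangsi, E. Natale, F. Pasquale, P. Raghavendra, and L. Trevisan. Average whenever you meet: Opportunistic protocols for community detection. In *Proc. ESA*, 2018. arXiv:1703.05045.

[6] L. Becchetti, A. Clementi, E. Natale, F. Pasquale, and L. Trevisan. Find your place: Simple distributed algorithms for community detection. In *Proc. SODA*, 2017.

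[7] A. Couthures, A. V. Jayakumar, V. S. Varma, I.-C. Morarescu, S. Lasaulce, and A. Girard. Social learning community detection with nonlinear interaction. arXiv:2606.00268, 2026.

[8] T. M. Cover. Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 40, 1969.

[9] S. Dasgupta, S. Kumar, S. Pandey, and P. Sarkar. Low-precision streaming PCA. arXiv:2510.22440, 2025.

[10] M. E. Hellman and T. M. Cover. Learning with finite memory. *Ann. Math. Statist.*, 41, 1970.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

[12] R. Jayaram and D. P. Woodruff. Towards optimal moment estimation in streaming and distributed models. arXiv:1907.05816, 2019.

[13] E. F. Keller and L. A. Segel. Initiation of slime mold aggregation viewed as an instability. *J. Theoret. Biol.*, 26, 1970.

[14] F. Mallmann-Trenn, C. Musco, and C. Musco. Eigenvector computation and community detection in asynchronous gossip models. In *Proc. ICALP*, 2018. arXiv:1804.08548.

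[15] R. Morris. Counting large numbers of events in small registers. *Commun. ACM*, 21(10), 1978.

[16] H. Nakao and A. S. Mikhailov. Turing patterns in network-organized activator-inhibitor systems. *Nature Physics*, 6, 2010.

[17] B. A. Siebert, C. L. Hall, J. P. Gleeson, and M. Asllani. The role of modularity in self-organisation dynamics in biological networks. arXiv:2003.12311, 2020.

[18] A. M. Turing. The chemical basis of morphogenesis. *Phil. Trans. R. Soc. B*, 237, 1952.

## Appendix: Broadcast time

**Lemma 14.** Under the hypotheses of Theorem 3, a message that starts at a given node and is forwarded at every activation reaches all nodes within time $H/20$, except with probability at most $n^{-6}$.

*Proof.* First use only the edges inside the community of the starting node. By (3), when $i$ of its nodes are informed, another becomes informed at rate at least $\frac\gamma2\min(i,m-i)$. The time $U$ needed to inform the community is thus dominated by a sum of independent exponential variables with these rates. Using $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$,
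$$\mathbf E\,e^{\gamma U/4}\le\prod_{i=1}^{m-1}\Big(1-\frac1{2\min(i,m-i)}\Big)^{-1}\le\exp\Big(2\sum_{i\le m/2}\frac1i\Big)\le n^2 .$$
Hence $\mathbf P(U>H/60)\le n^2e^{-\gamma H/240}$.

Cross edges are activated at total rate $nb/(2d)\ge1/2$, because $b\ge1$ and $d<n$. So once the first community is informed, the message crosses the cut within a further time $H/60$, except with probability $e^{-H/120}$. The bound on $U$ then applies to the second community. For large $C_0$, the three failure probabilities add up to at most $n^{-6}$. ∎
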